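# Structured Matrix Learning with No Excess Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider approximating an unknown matrix $A$, accessed through products $x\mapsto Ax$ and $x\mapsto A^\top x$, as accurately as the best member of a finite family $\mathcal F$. Amsel et al. (COLT 2026) obtain Frobenius error within a factor $3+\epsilon$ of the best using $\tilde O(\sqrt{\log|\mathcal F|}/\epsilon^2)$ queries. The factor was later reduced to $1+\epsilon$.

We reduce the factor to exactly $1$, using $O(\sqrt{\log|\mathcal F|})$ queries in two rounds. The bound has no accuracy parameter, no log-log factors and no dependence on the dimension, and it is optimal up to a constant. The output is the average of two members of $\mathcal F$ plus a matrix of rank $O(\sqrt{\log|\mathcal F|})$.

Each feature of this result is needed. Without the averaging, or without the low-rank term, no dimension-free guarantee is possible even when $|\mathcal F|=2$. With one round of queries, $\Omega(|\mathcal F|^{1/4})$ queries are required. When the output must belong to $\mathcal F$, our method gives a $(1+\epsilon)$ approximation whose excess error depends only on the leading singular values of the optimal residual.

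## 1 Introduction

Must an algorithm that sees only a few products with a matrix lose accuracy? We study this question in the *matvec model*. An algorithm learns about $A\in\mathbb R^{n\times n}$ through right queries $x\mapsto Ax$ and left queries $x\mapsto A^\top x$, and its cost is the number of queries. A *round* is a batch of queries chosen before any of them is answered. An algorithm with one round is *non-adaptive*.

Guarantees in this model usually trade queries against accuracy. Trace and Frobenius norm estimation use $O(1/\epsilon)$ queries [MMMW21, CHMP26]. Approximation with a fixed pattern of $s$ nonzeros per row uses $O(s/\epsilon)$ [ACD+26]. We show that for approximation from a finite family, a slightly more flexible output removes the trade-off.

### 1.1 Matrix Approximation

Let $\mathcal F\subset\mathbb R^{n\times n}$ be a known finite family with $|\mathcal F|\ge2$. Fix a member $B^*$ closest to $A$, and put $\mathrm{OPT}=\|A-B^*\|_F$. Nothing is assumed about $A$.

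**Problem 1.** Given $\gamma\ge1$, use few matvec queries to find a structured matrix $\tilde A$ with $\|A-\tilde A\|_F\le\gamma\cdot\mathrm{OPT}$.

Amsel, Avi, Chen, Duman Keles, Hegde, Musco, Musco and Persson [AAC+26] introduced the *proper* version of this problem for general families, in which $\tilde A\in\mathcal F$. Their main theorem achieves $\gamma=3+\epsilon$ with $\tilde O(\sqrt{\log|\mathcal F|}/\epsilon^2)$ adaptive queries. They also show that $\Omega(\sqrt{\log|\mathcal F|})$ queries are necessary for every constant $\gamma$. A note linked from their paper bootstraps the algorithm to $\gamma=1+\epsilon$ [Note26].

Often the purpose of $\tilde A$ is to be cheap to store and apply. The average of two members of $\mathcal F$, plus a term of small rank, serves that purpose too. This raises a question:

> *Can such an output match the best member of $\mathcal F$, at the query cost of a constant-factor approximation?*

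### 1.2 Our Contributions

**Upper Bound.** The answer is yes, for every finite family.

**Theorem 1 (No Excess Error).** *For every finite $\mathcal F$ and $\delta\in(0,1)$, Algorithm 3 makes $r=O(\sqrt{\log|\mathcal F|}+\log(1/\delta))$ matvec queries in two rounds. It returns*
$$\tilde A=\tfrac12(B_1+B_2)+L,\qquad B_1,B_2\in\mathcal F,\quad \operatorname{rank}L\le r,$$
*and for every $A$, with probability at least $1-\delta$,*
$$\|A-\tilde A\|_F\le\min_{B\in\mathcal F}\|A-B\|_F.$$

The algorithm accesses $A$ in the same way as the randomized SVD [HMT11]. It multiplies $A$ by a Gaussian matrix, and then multiplies $A^\top$ by one orthonormal basis. Its running time is polynomial in $n$, $|\mathcal F|$ and $\log(1/\delta)$. The constants in our analysis are very large, and we have not tried to reduce them.

The output of Theorem 1 need not lie in $\mathcal F$. The same proof gives the following proper guarantee, which contains the main theorem of [AAC+26]. Here $[M]_r$ is a best rank-$r$ approximation of $M$.

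**Corollary 1 (Proper Approximation).** *For $\epsilon,\delta\in(0,1)$, an algorithm with $r=O\big((\sqrt{\log|\mathcal F|}+\log\frac1{\epsilon\delta})/\epsilon^2\big)$ queries in two rounds finds $\tilde B\in\mathcal F$ such that, with probability at least $1-\delta$,*
$$\|A-\tilde B\|_F\le \mathrm{OPT}+\epsilon\,\|[A-B^*]_r\|_F\le(1+\epsilon)\,\mathrm{OPT}.$$

**Lower Bounds.** The query count and the number of rounds in Theorem 1 are optimal, and both relaxations of the output are needed.

**Theorem 2 (Necessity).** *Suppose an algorithm solves Problem 1 with $\gamma=1$ and success probability $2/3$, for all finite families. Its number of queries $m$ obeys the following worst-case bounds.*

1. *Whatever its output, $m=\Omega(\sqrt{\log|\mathcal F|})$.*
2. *If it is non-adaptive then, whatever its output, $m=\Omega(|\mathcal F|^{1/4})$.*
3. *If its output lies in the linear span of $\mathcal F$, then $m=\Omega(n)$, even for $|\mathcal F|=2$.*
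4. *If its output is one member of $\mathcal F$ plus a matrix of rank at most $r$, where $r\ge1$, then $mr^2=\Omega(n)$, even for $|\mathcal F|=2$.*

Part 1 is essentially the lower bound of [AAC+26]. Part 2 and Theorem 1 give an exponential gap between one and two rounds. This gap concerns $\gamma=1$ only.

**Beyond Finite Families.** Section 3 extends Theorem 1 to families with bounded covering numbers, keeping the leading constant $1$.

### 1.3 Additional Related Work

**Specific Families.** Relative-error guarantees are known for fixed sparsity patterns [ACD+26, MR26] and for prescribed row subspaces [GO26]. See [AAC+26] for a survey of low-rank, hierarchical and butterfly families.

**Aggregation.** In statistics, combining two candidates gives faster rates than selecting one, as Audibert's star estimator shows [Aud07]. Our choice of $B_1,B_2$ adapts the midpoint estimator (see [KRV22]), with a penalty as in $Q$-aggregation [DRZ12]. The negative quadratic term in its analysis is familiar from [LRS15]. Those results leave a positive excess error, which we cancel with a low-rank term.

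**Deflation and Candidate Selection.** Removing a low-rank part before estimating a trace is the idea behind Hutch++ [MMMW21]. We find the part to remove with a multiplicative weights method [LW94]. Its use of an $e^{-\sqrt{\log|\mathcal F|}}$ fraction of the candidates is inspired by the sampling of representatives in [AAC+26]. We also use minimum distance estimates in the style of Yatracos [Yat85]. The subspace problem in Section 2.2 is related to structured PCA, studied under a spiked covariance model in [WLP23]. We make no assumption on the covariance.

### 1.4 Notation

The letters $S,U,V,W$ denote subspaces of $\mathbb R^n$. The orthogonal projector onto $U$ is $P_U$, and $P_U^\perp=I-P_U$. We write $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $\operatorname{sym}M=(M+M^\top)/2$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural. Throughout,
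$$E^*=A-B^*,\qquad \mathcal D=\{B-B':B,B'\in\mathcal F\}.$$

## 2 Finite Family Approximation with Factor One

We use the following standard bounds.

**Fact 1.** *Let $g\in\mathbb R^n$ and $G\in\mathbb R^{n\times k}$ be Gaussian, let $M$ be fixed, and let $x>0$.*

* (a) *If $M$ is symmetric, then $\Pr[g^\top Mg-\operatorname{tr}M>2\sqrt x\|M\|_F+2x\|M\|_2]\le e^{-x}$.*
* (b) *$\frac12\sqrt k\|M\|_F\le\|MG\|_F\le2\sqrt k\|M\|_F$, except with probability $2e^{-k/16}$.*
* (c) *$\|MG\|_2\le\|M\|_F+2\sqrt k\|M\|_2$, except with probability $e^{-k/2}$.*
* (d) *If $n\ge k$, then $\sigma_k(G)\ge\sqrt n-\sqrt k-x$, except with probability $e^{-x^2/2}$.*
* (e) *$\Pr[\|Mg\|^2<x\|M\|_F^2]\le\sqrt{ex}$.*

Part (a) is the Laurent–Massart bound [LM00]. Its proof allows eigenvalues of both signs, since $\log\mathbb E e^{s(g_1^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$. Part (b) is (a) applied to $\pm I_k\otimes M^\top M$ with $x=k/16$. For (c) see [HMT11, Section 10], and for (d) see [DS01]. For (e), normalize $\|M\|_F=1$ and apply Markov's inequality to $\mathbb Ee^{-\|Mg\|^2/(2x)}\le(1+1/x)^{-1/2}$.

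### 2.1 Proof Overview

This subsection gives intuition only. To compare members of $\mathcal F$, it is enough to estimate $\langle A,D\rangle$ for all $D\in\mathcal D$. Suppose we could query $E^*$, and that all its singular values were about $\sigma$. Then $m$ queries would estimate the normalized inner products with squared error about $\sigma^2\log|\mathcal F|/m$. Averaging two well-chosen members turns this into an excess squared error of the same order. On the other hand, a rank-$m$ correction lowers the squared error by $m\sigma^2$. The gain exceeds the loss once $m\gtrsim\sqrt{\log|\mathcal F|}$.

There are two obstacles. First, we do not know $B^*$. In Section 2.3 we find an *anchor* $B_0$ such that $B^*-B_0$ has few large singular values, and we work with $A-B_0$.

Second, the residual may have large singular values hidden under a long flat tail. They spoil the estimates, and finding them by power iteration costs a factor $\log n$. However, they matter only when they align with one of $|\mathcal D|$ known low-dimensional subspaces. Section 2.2 shows how to remove as much mass as the best of these subspaces holds, with no dependence on $n$. We use that procedure both to make the estimates accurate and to find the final correction.

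### 2.2 Matching the Best of Many Subspaces

Let $C_1=2\cdot10^{11}$.

> **Algorithm 1: $\mathrm{Capture}(E,\{W_1,\dots,W_N\},d)$**
>
> Set $U_0=\{0\}$ and $m=C_1d$. Give each index $i$ weight $1$. For $t=1,\dots,m$:
>
> 1. Draw a Gaussian vector $g_t$ and query $y_t=Eg_t$.
> 2. Let $Q_i=P_{U_{t-1}+W_i}-P_{U_{t-1}}$. Sort the indices by decreasing $\|Q_iy_t\|$.
> 3. Let $\mathcal H$ be the shortest prefix holding at least an $e^{-d}$ fraction of the total weight. Let $\mathcal H^-$ be $\mathcal H$ without its last element.
> 4. Draw $i_t\in\mathcal H$ with probability proportional to weight. Set $U_t=U_{t-1}+\operatorname{span}(Q_{i_t}y_t)$.
> 5. Multiply the weight of every $i\in\mathcal H^-$ by $e^d$.
>
> Return $U_m$.

**Theorem 3.** *Let $d\ge100$ be an integer with $\log N\le d^2$ and $\dim W_i\le d$ for all $i$. Algorithm 1 makes $C_1d$ Gaussian right queries and returns a subspace $U$ of dimension at most $C_1d$. With probability at least $1-e^{-d}$,*
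$$\|P_UE\|_F\ge\max_i\|P_{W_i}E\|_F.$$

*Proof.* Let $*$ be a maximizing index and $W=W_*$. Define
$$\Delta_t=\|(P_{U_t+W}-P_{U_t})E\|_F^2,\qquad \Gamma_t=\|(P_{U_t+W}-P_W)E\|_F^2,$$
$$f_t=\Delta_t-\Gamma_t=\|P_WE\|_F^2-\|P_{U_t}E\|_F^2.$$
The sequence $\Gamma_t$ is nondecreasing and $f_t$ is nonincreasing. We must show $f_m\le0$. Put $m_0=2000d$.

**Most Steps Are Good.** At step $t$, write $u_t=Q_{i_t}y_t$ and $w_t=Q_*y_t$. Call the step *good* if all of the following hold:

* (G1) $*\notin\mathcal H^-$. This implies $\|u_t\|\ge\|w_t\|$.
* (G2) $\langle v,y_t\rangle\le\sqrt{10d}\,\|E^\top v\|$ for all $v\in\operatorname{range}Q_{i_t}+\operatorname{range}Q_*$.
* (G3) $\|w_t\|^2\ge10^{-5}\Delta_{t-1}$.
* (G4) $\|(P_{U_{t-1}+W}-P_W)y_t\|^2\le100\,\Gamma_{t-1}$.

The set $\mathcal H^-$ holds less than an $e^{-d}$ fraction of the weight, so each step at most doubles the total weight. If (G1) fails $b$ times in the first $t$ steps, then $e^{db}\le N2^t$. For $t\ge m_0$ this gives $b\le d+t/d\le0.02t$.

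For the other conditions, fix the history before step $t$, and let $\pi_i$ be the normalized weights. The subspaces $S_i=E^\top(\operatorname{range}Q_i+\operatorname{range}Q_*)$ are now fixed and have dimension at most $2d$. Condition (G2) holds if $\|P_{S_{i_t}}g_t\|^2\le10d$. Whatever $g_t$ is, index $i$ is drawn with probability at most $e^d\pi_i$. By Fact 1(a) with $x=2d$,
$$\Pr[\text{(G2) fails}]\le e^d\sum_i\pi_i\Pr\big[\|P_{S_i}g_t\|^2>10d\big]\le e^{-d}.$$
Conditions (G3) and (G4) each fail with probability at most $0.01$, by Fact 1(e) and Markov's inequality.

So one of (G2)–(G4) fails with conditional probability at most $0.03$. By the Azuma–Hoeffding inequality, this happens in more than $0.05t$ of the first $t$ steps with probability at most $e^{-0.0008t}$. Hence, except with probability $2e^{-1.6d}$, at least $0.9t$ of the first $t$ steps are good, for both $t=m_0$ and $t=m$.

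We need one more event. For every $\mathcal T\subseteq\{1,\dots,m_0\}$ with $|\mathcal T|\ge0.9m_0$, and every $v$ in the row space of $P_WE$, we require
$$\sum_{t\in\mathcal T}\langle v,g_t\rangle^2\ge\frac{m_0}{400}\|v\|^2.\tag{1}$$
This row space is fixed and has dimension at most $d$. For one set $\mathcal T$, Fact 1(d) with $x=0.85\sqrt{m_0}$ proves (1) except with probability $e^{-0.36m_0}$. There are at most $e^{0.33m_0}$ such sets, by the entropy bound on binomial sums. The total failure probability is therefore at most $2e^{-1.6d}+e^{-0.03m_0}\le e^{-d}$. The rest of the proof is deterministic.

**Progress in a Good Step.** We claim that every good step satisfies
$$f_{t-1}-f_t\ge\frac{\Delta_{t-1}}{10^6d},\qquad\qquad \Gamma_t-\Gamma_{t-1}\ge\frac{\|u_t-w_t\|^2}{40d}.\tag{2}$$
Drop the subscript $t$ from $u,w,y$. If $u=0$, then $w=0$ and $\Delta_{t-1}=0$, so both bounds are trivial. Otherwise (G2) gives $\|u\|^2=\langle u,y\rangle\le\sqrt{10d}\|E^\top u\|$. Since $u\perp U_{t-1}$,
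$$f_{t-1}-f_t=\frac{\|E^\top u\|^2}{\|u\|^2}\ge\frac{\|u\|^2}{10d}.$$
Now (G1) and (G3) give the first bound.

For the second, assume $u\ne w$ and put $z=(I-Q_*)u$. This is the component of $u$ orthogonal to $U_{t-1}+W$. Since $z=(I-Q_*)(u-w)$, we have $\|z\|\le\|u-w\|$. By (G1),
$$\langle z,y\rangle=\|u\|^2-\langle u,w\rangle\ge\tfrac12\|u-w\|^2>0.$$
Applying (G2) to $z$ yields
$$\Gamma_t-\Gamma_{t-1}=\frac{\|E^\top z\|^2}{\|z\|^2}\ge\frac{\langle z,y\rangle^2}{10d\|z\|^2}\ge\frac{\|u-w\|^2}{40d}.$$

**The First $m_0$ Steps.** Let $P=P^\perp_{U_{m_0}}$ and $\Gamma=\Gamma_{m_0}$. For $t\le m_0$ we have $Pu_t=0$ and $Pw_t=PP_{U_{t-1}+W}\,y_t$. Therefore
$$PP_WEg_t=P(w_t-u_t)-P(P_{U_{t-1}+W}-P_W)y_t.$$
In a good step, (G4) then gives $\|PP_WEg_t\|^2\le2\|u_t-w_t\|^2+200\Gamma$. Sum over the good steps $t\le m_0$. Bound the left side by applying (1) to each row of $PP_WE$, and the right side by (2):
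$$\frac{m_0}{400}\|PP_WE\|_F^2\le80d\,\Gamma+200m_0\Gamma\le201m_0\Gamma.$$
Consequently $\sqrt{\Delta_{m_0}}=\|PP_{U_{m_0}+W}E\|_F\le\|PP_WE\|_F+\sqrt\Gamma\le285\sqrt\Gamma$. In particular,
$$f_{m_0}\le\Delta_{m_0}\le10^5\,\Gamma.\tag{3}$$

**The Remaining Steps.** Suppose $f_m>0$. Then $f_t>0$ for all $t$, so $\Delta_t>\Gamma_t\ge\Gamma$ for $t\ge m_0$. By (2), each good step after $m_0$ lowers $f$ by at least $\Gamma/(10^6d)$. There are at least $0.9m-m_0\ge10^{11}d$ such steps. Thus $f_m\le f_{m_0}-10^5\Gamma\le0$ by (3), a contradiction. ∎

### 2.3 Estimating All Comparisons

#### 2.3.1 Trace Estimation from a Middle Eigenvalue

We need $O(k)$ queries to support a union bound over $e^{k^2}$ trace estimates. The usual estimator is the mean eigenvalue of $G^\top MG$. A middle eigenvalue has much lighter tails. Let $C_0=273$.

**Lemma 1.** *Let $M$ be symmetric and let $G\in\mathbb R^{n\times7k}$ be Gaussian. Except with probability $e^{-3k^2}$, all but at most $2k$ eigenvalues of $G^\top MG$ lie within $C_0\sqrt k\|M\|_F$ of $\operatorname{tr}M$. In particular, $\lambda_{4k}(G^\top MG)$ does.*

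*Proof.* Normalize $\|M\|_F=1$. Write $M=H+T$, where $H$ keeps the $k$ eigenvalues of largest magnitude. Then $|\operatorname{tr}H|\le\sqrt k$ and $\|T\|_2\le k^{-1/2}$. Put $Y=G^\top TG-(\operatorname{tr}T)I$.

Let $Q$ be symmetric with $\|Q\|_2\le1$. Then $\langle Q,Y\rangle$ is a centered quadratic form in the entries of $G$, with matrix $Q\otimes T$. That matrix has Frobenius norm at most $\sqrt{7k}$ and spectral norm at most $k^{-1/2}$. Fact 1(a) with $x=49k^2$ gives $\langle Q,Y\rangle\le136k^{3/2}$, except with probability $e^{-49k^2}$.

These matrices $Q$ form the unit ball of a normed space of dimension at most $28k^2$. The ball has a $\frac12$-net of size at most $5^{28k^2}\le e^{46k^2}$. The norm $\|Y\|_*$ is at most twice the maximum of $\langle Q,Y\rangle$ over the net. So, except with probability $e^{-3k^2}$, we have $\|Y\|_*\le272k^{3/2}$, and hence $\sigma_{k+1}(Y)\le272\sqrt k$. Finally,
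$$G^\top MG-(\operatorname{tr}M)I=G^\top HG+Y-(\operatorname{tr}H)I.$$
The first term on the right has rank at most $k$. So the $(2k+1)$-st singular value of the left side is at most $273\sqrt k$. ∎

#### 2.3.2 A Surrogate for $A$

The next algorithm has integer parameters $J$ and $k$, with
$$J\ge4C_0^2,\qquad k=\Big\lceil\max\big\{100,\ \sqrt{2\log|\mathcal F|},\ 16\log(8J/\delta)\big\}\Big\rceil,\qquad p=Jk.$$
Note that $|\mathcal D|\le e^{k^2}$. We assume $n\ge p$. Otherwise we read all of $A$ with $n$ queries, and Theorem 1 and Corollary 1 are immediate.

For each $D\in\mathcal D$, fix an SVD $D=\sum_i\sigma_ia_ib_i^\top$ and define
$$W_D=\operatorname{span}(a_1,\dots,a_p),\qquad Z_D=\sum_{i\le p}a_ib_i^\top.$$

> **Algorithm 2: Surrogate**
>
> 1. Draw a Gaussian $G_1\in\mathbb R^{n\times7k}$. Choose $B_0\in\mathcal F$ minimizing
> $$s(B)=\max_{D\in\mathcal D}\sigma_{2k+1}\big(\operatorname{sym}(G_1^\top Z_D^\top(A-B)G_1)\big).$$
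> 2. Let $R=A-B_0$ and $V_0=\mathrm{Capture}(R,\{W_D\}_{D\in\mathcal D},p)$.
> 3. For $j=1,\dots,J$:
>    * Let $R_j=P^\perp_{V_{j-1}}R$. Split each $P^\perp_{V_{j-1}}D$ into its head $H_{j,D}=[P^\perp_{V_{j-1}}D]_k$ and the remaining tail $T_{j,D}$.
>    * Draw a Gaussian $\Omega_j\in\mathbb R^{n\times k}$. Let $S_{j,D}=\operatorname{range}(H_{j,D})+\operatorname{range}(T_{j,D}\Omega_j)$.
>    * Set $V_j=V_{j-1}+\mathrm{Capture}(R_j,\{S_{j,D}\}_{D\in\mathcal D},2k)$.
> 4. Draw a Gaussian $G_2\in\mathbb R^{n\times k}$. Choose $\ell\in\{1,\dots,J\}$ minimizing $\|P_{V_\ell}R_\ell G_2\|_F$. Set $V=V_{\ell-1}$.
> 5. Draw a Gaussian $G_3\in\mathbb R^{n\times7k}$. Set $c_D=\lambda_{4k}\big(\operatorname{sym}(G_3^\top T_{\ell,D}^\top R_\ell G_3)\big)$.
> 6. Minimize $\theta\ge0$ over matrices $X$, subject to $|\langle X,P_V^\perp D\rangle-c_D|\le\theta\|P_V^\perp D\|_F$ for all $D\in\mathcal D$.
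>
> Return $\hat A=B_0+X$ and the subspaces $V\subseteq V_J$.

Every access to $A$ has the form $P(A-B)g=P(Ag-Bg)$, where $P$ and $B$ are known and $g$ is a fresh Gaussian vector. So all queries can be issued in advance, in one round. There are $15k+3C_1p=O(Jk)$ of them, and $\dim V_J\le3C_1p$.

We measure the error of $\hat A$ against the amount that a low-rank correction could remove from $E^*$:
$$\nu=\max_{D\in\mathcal D}\|P_{V_J+W_D}E^*\|_F.$$

**Theorem 4.** *There is a universal constant $C_2\ge C_0$ such that, with probability at least $1-7\delta/8$,*
$$|\langle A-\hat A,\,P_V^\perp D\rangle|\le\eta\,\|P_V^\perp D\|_F\quad\text{for all }D\in\mathcal D,\qquad\text{where }\eta=\frac{C_2\,\nu}{\sqrt J}.\tag{4}$$

*Proof.* Each probabilistic bound below is applied to fresh randomness, conditionally on the earlier steps. We total the failure probabilities at the end.

**The Anchor.** Let $D_0=B^*-B_0$. We claim that
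$$\sigma_p(D_0)\le6\nu/\sqrt p.\tag{5}$$
Apply Lemma 1 with $G_1$ to $\operatorname{sym}(Z_D^\top E^*)$ and to $Z_D^\top Z_D$, for every $D\in\mathcal D$. Note that $C_0\sqrt k\le\sqrt p/2$.

The matrix $Z_D^\top E^*$ has rank at most $p$ and Frobenius norm $\|P_{W_D}E^*\|_F\le\nu$. Its trace is thus at most $\sqrt p\,\nu$ in absolute value. It follows that $s(B_0)\le s(B^*)\le\frac32\sqrt p\,\nu$. We have $D_0=(A-B_0)-(A-B^*)$, and $Z_{D_0}^\top D_0$ is symmetric. So Weyl's inequality gives
$$\sigma_{4k+1}(G_1^\top Z_{D_0}^\top D_0G_1)\le s(B_0)+s(B^*)\le3\sqrt p\,\nu.$$

On the other hand, $Z_{D_0}^\top Z_{D_0}$ is a projector of rank $p$. By Lemma 1, at least $5k$ eigenvalues of $G_1^\top Z_{D_0}^\top Z_{D_0}G_1$ are at least $p/2$. Since $Z_{D_0}^\top D_0\succeq\sigma_p(D_0)Z_{D_0}^\top Z_{D_0}$, the left side of the last display is at least $\sigma_p(D_0)p/2$. This proves (5).

**Some Iteration Removes Little.** Put $\gamma_j=\|P_{V_j}R_j\|_F$, so that $\gamma_j^2=\|P_{V_j}R\|_F^2-\|P_{V_{j-1}}R\|_F^2$. Let $W=W_{D_0}$ and $\Pi=P_{V_J+W}-P_W$. Theorem 3, applied in Step 2, gives $\|P_{V_0}R\|_F\ge\|P_WR\|_F$. Hence
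$$\sum_{j=1}^J\gamma_j^2=\|P_{V_J}R\|_F^2-\|P_{V_0}R\|_F^2\le\|P_{V_J+W}R\|_F^2-\|P_WR\|_F^2=\|\Pi R\|_F^2.$$
This step needs the constant $1$ in Theorem 3, because $\|P_WR\|_F$ can be arbitrarily larger than $\nu$.

Now $R=E^*+D_0$ and $\|\Pi E^*\|_F\le\nu$. The projector $\Pi$ has rank at most $3C_1p$ and annihilates $W$. So (5) gives $\|\Pi D_0\|_F\le\sqrt{3C_1p}\,\sigma_p(D_0)\le6\sqrt{3C_1}\,\nu$. Applying Fact 1(b) to the $J$ matrices in Step 4, we obtain
$$\gamma_\ell\le4\min_j\gamma_j\le4\big(1+6\sqrt{3C_1}\big)\,\nu/\sqrt J.\tag{6}$$

**Heads and Tails.** Fix $j$, and abbreviate $\|D\|_j=\|P^\perp_{V_{j-1}}D\|_F$. We claim that for all $D\in\mathcal D$,
$$|\langle H_{j,D},R_j\rangle|\le\gamma_j\|D\|_j,\qquad \sqrt k\,\|T_{j,D}^\top R_j\|_F\le6\gamma_j\|D\|_j.\tag{7}$$
Theorem 3, applied in Step 3, gives $\|P_{S_{j,D}}R_j\|_F\le\gamma_j$ for every $D$. The first bound follows by Cauchy–Schwarz.

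The second bound is trivial when $\|D\|_j=0$. Among the other $D$, it suffices to treat one that maximizes $\|T_{j,D}^\top R_j\|_F/\|D\|_j$. This $D$ is determined before $\Omega_j$ is drawn. Its tail $T$ has $\|T\|_F\le\|D\|_j$ and $\|T\|_2\le\|D\|_j/\sqrt k$, so Fact 1(c) gives $\|T\Omega_j\|_2\le3\|D\|_j$. The columns of $T\Omega_j$ lie in $S_{j,D}$. By Fact 1(b),
$$\tfrac12\sqrt k\,\|T^\top R_j\|_F\le\|(T\Omega_j)^\top R_j\|_F\le\|T\Omega_j\|_2\,\|P_{S_{j,D}}R_j\|_F\le3\gamma_j\|D\|_j.$$

**Accuracy.** Apply Lemma 1 with $G_3$ to $\operatorname{sym}(T_{\ell,D}^\top R_\ell)$, for every $D$. Since $\langle R,P_V^\perp D\rangle=\langle R_\ell,H_{\ell,D}\rangle+\operatorname{tr}(T_{\ell,D}^\top R_\ell)$, the bounds (7) give
$$|c_D-\langle R,P_V^\perp D\rangle|\le(6C_0+1)\gamma_\ell\|P_V^\perp D\|_F.$$
Thus $R$ is feasible in Step 6 with $\theta=(6C_0+1)\gamma_\ell$, and the minimizer $X$ does at least as well. Because $A-\hat A=R-X$, the triangle inequality and (6) prove (4) with $C_2=8(6C_0+1)(1+6\sqrt{3C_1})$.

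**Failure Probability.** We used Lemma 1 at most $3e^{k^2}$ times, Theorem 3 $J+1$ times, Fact 1(b) $2J$ times and Fact 1(c) $J$ times. The total failure probability is at most $(6J+4)e^{-k/16}\le7Je^{-k/16}\le7\delta/8$. ∎

### 2.4 Removing the Excess Error

Write $\|M\|_V=\|P_V^\perp M\|_F$.

> **Algorithm 3: Approximation with No Excess Error**
>
> 1. Run Algorithm 2 with $J=\lceil800C_2^2\rceil$ to obtain $\hat A$, $V$ and $V_J$.
> 2. Choose $B_1\in\mathcal F$ minimizing $\|\hat A-B\|_V$.
> 3. Choose $B_2\in\mathcal F$ minimizing $\psi(B)=\|\hat A-\frac12(B_1+B)\|_V^2+\frac18\|B-B_1\|_V^2$. Set $\bar B=\frac12(B_1+B_2)$.
> 4. Let $E=P_V^\perp(A-\bar B)$ and $U=V+\mathrm{Capture}\big(E,\{V_J+W_D\}_{D\in\mathcal D},(3C_1+1)p\big)$.
> 5. Apply $A^\top$ to an orthonormal basis of $U$. Return $\tilde A=\bar B+P_U(A-\bar B)$.

*Proof of Theorem 1.* Assume that (4) holds and that the call to Capture in Step 4 succeeds. The latter fails with probability at most $e^{-k}\le\delta/8$, so both hold with probability at least $1-\delta$.

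**Loss from Estimation.** Put $a=\|B^*-B_1\|_V$, $b=\|B_2-B_1\|_V$ and $\rho=a+b/2$. By the parallelogram law and the choice of $B_1$,
$$\psi(B^*)=\tfrac12\|\hat A-B_1\|_V^2+\tfrac12\|\hat A-B^*\|_V^2-\tfrac18a^2\le\|\hat A-B^*\|_V^2-\tfrac18a^2.$$
Since $\psi(B_2)\le\psi(B^*)$ and $\rho^2\le\frac54(a^2+b^2)$,
$$\|\hat A-\bar B\|_V^2-\|\hat A-B^*\|_V^2\le-\tfrac18(a^2+b^2)\le-\tfrac1{10}\rho^2.$$
Replacing $\hat A$ by $A$ changes the left side by $2\langle A-\hat A,P_V^\perp(B^*-\bar B)\rangle$. We have $B^*-\bar B=(B^*-B_1)+\frac12(B_1-B_2)$. Hence $\|B^*-\bar B\|_V\le\rho$, and by (4) the change is at most $2\eta\rho\le\rho^2/20+20\eta^2$. Therefore
$$\|E\|_F^2\le\mathrm{OPT}^2-\|P_VE^*\|_F^2-\tfrac1{20}\rho^2+20\eta^2.\tag{8}$$

**Gain from the Correction.** Let $S=V_J+W_D$ attain the maximum that defines $\nu$, and put $\beta=\|P_SP_V^\perp E^*\|_F$. Since $V\subseteq S$, we have $\nu^2=\|P_VE^*\|_F^2+\beta^2$. By Theorem 3,
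$$\beta\le\|P_SE\|_F+\rho\le\|P_UE\|_F+\rho.$$
It follows that $\|P_UE\|_F^2+\rho^2/20\ge\beta^2/40$. Since $V\subseteq U$, we have $A-\tilde A=P_U^\perp E$. Using (8),
$$\begin{aligned}\|A-\tilde A\|_F^2=\|E\|_F^2-\|P_UE\|_F^2&\le\mathrm{OPT}^2-\|P_VE^*\|_F^2-\frac{\beta^2}{40}+20\eta^2\\&\le\mathrm{OPT}^2-\Big(\frac1{40}-\frac{20C_2^2}{J}\Big)\nu^2\ \le\ \mathrm{OPT}^2.\end{aligned}$$

**Query Complexity.** Here $J$ is a universal constant, so $p=O(k)$. Steps 1 and 4 use $O(k)$ Gaussian right queries, all of which can be issued in the first round. Step 5 uses $\dim U=O(k)$ left queries in the second round. The correction has rank at most $\dim U$. ∎

*Proof of Corollary 1.* Run Algorithm 2 with $J=\lceil4C_2^2/\epsilon^2\rceil$, and obtain $P_VA$ by left queries. This takes $O(Jk)$ queries in two rounds. Return a member $\tilde B$ closest to $A'=P_VA+P_V^\perp\hat A$.

Put $h=\|A-\tilde B\|_F$. Since $A-A'=P_V^\perp(A-\hat A)$, the choice of $\tilde B$ and (4) give
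$$h^2-\mathrm{OPT}^2\le2\langle A-A',B^*-\tilde B\rangle\le2\eta\|B^*-\tilde B\|_F\le2\eta(h+\mathrm{OPT}).$$
So $h\le\mathrm{OPT}+2\eta\le\mathrm{OPT}+\epsilon\nu$. Finally, $\nu\le\|[E^*]_r\|_F$ for every $r\ge(3C_1+1)p$. ∎

## 3 Infinite Families via Covering

An *$\alpha$-cover* of a family is a subset that comes within Frobenius distance $\alpha$ of every member. We use the reduction of [AAC+26, Section 3].

**Corollary 2.** *Each of the following holds with probability at least $1-\delta$.*

1. *Given an $\alpha$-cover of size $N\ge2$ of a family $\mathcal G$, $O(\sqrt{\log N}+\log\frac1\delta)$ queries yield $\tilde A$ with $\|A-\tilde A\|_F\le\inf_{B\in\mathcal G}\|A-B\|_F+\alpha$.*
2. *Let $\mathcal L$ be a $q$-dimensional linear space of matrices, and let $\alpha\in(0,1)$. Then $r=O\big(\sqrt{q\log(2/\alpha)}+\log\frac1\delta\big)$ queries yield $B\in\mathcal L$ and $L$ of rank at most $r$ with*
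$$\|A-B-L\|_F\le\min_{B'\in\mathcal L}\|A-B'\|_F+\alpha\|A\|_F.$$

*Proof.* For part 1, apply Theorem 1 to the cover.

For part 2, use Fact 1(b) and $O(\log(2/\delta))$ queries to find $b$ with $\|A\|_F\le b\le4\|A\|_F$, except with probability $\delta/2$. The projection of $A$ onto $\mathcal L$ lies in the ball of radius $b$ in $\mathcal L$. By the volume bound, this ball has an $(\alpha b/4)$-cover of size at most $(1+8/\alpha)^q$. Apply part 1 with failure probability $\delta/2$, and note that $\mathcal L$ is closed under averaging. ∎

## 4 Lower Bounds

We now prove Theorem 2. By Yao's principle, it suffices to consider deterministic algorithms on a random input. Let $U$ and $V$ be the spans of the left and right queries made so far.

We use a standard property of Gaussian inputs. Suppose $A=M+Z$, with $M$ fixed and $Z$ Gaussian. Given the answers so far, $P_U^\perp AP_V^\perp$ is distributed as $P_U^\perp(M+Z')P_V^\perp$ for a fresh Gaussian $Z'$, and the rest of $A$ is known. This follows by induction on the queries, since orthogonal components of a Gaussian are independent.

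**Part 1: Arbitrary Algorithms.** The argument follows [AAC+26, Theorem 2]. Let $A$ be Gaussian. Let $\mathcal F$ be an $(n/10)$-cover of the Frobenius ball of radius $2n$, with $|\mathcal F|\le41^{n^2}$. Then $\mathrm{OPT}\le n/10$ with probability $1-o(1)$.

After $m\le n/2$ queries, $P_U^\perp AP_V^\perp$ is a standard Gaussian in dimension at least $n^2/4$. It lies within $n/10$ of any given matrix with probability $o(1)$. So $m>n/2=\Omega(\sqrt{\log|\mathcal F|})$ is necessary.

**Part 2: Non-Adaptive Algorithms.** Let $\lambda=300m$, $n=\lambda^4$ and $\alpha^2=450mn$. Take $\mathcal F=\{\pm\alpha e_ie_i^\top:i\le n\}$, so that $m=\Theta(|\mathcal F|^{1/4})$. Draw a uniform index $i$, a uniform sign $\xi$ and a Gaussian $Z$, and set
$$A=\xi\alpha e_ie_i^\top+\Lambda Z\Lambda,\qquad\Lambda=I+(\lambda-1)e_ie_i^\top.$$
We show that $m$ non-adaptive queries reveal little about $\xi$, while a successful output usually reveals it.

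The spaces $U,V$ are now fixed. Let $\Phi(M)=M-P^\perp_{\Lambda U}MP^\perp_{\Lambda V}$, an orthogonal projection on matrices. Given $i$, the answers are determined by
$$\Phi(\Lambda^{-1}A\Lambda^{-1})=\xi\alpha\lambda^{-2}\Phi(e_ie_i^\top)+\Phi(Z).$$
Since $\|\Lambda u\|\ge\|u\|$ and $\Lambda e_i=\lambda e_i$, we have $\|P_{\Lambda U}e_i\|\le\lambda\|P_Ue_i\|$. Averaging over $i$ gives
$$\mathbb E\|P_{\Lambda U}e_i\|^2\le\lambda^2m/n,\tag{9}$$
and likewise for $V$.

Put $\mu=\alpha\lambda^{-2}\|\Phi(e_ie_i^\top)\|_F$. Since $\|\Phi(e_ie_i^\top)\|_F^2\le\|P_{\Lambda U}e_i\|^2+\|P_{\Lambda V}e_i\|^2$, we get $\mathbb E\mu^2\le2\alpha^2m/(\lambda^2n)=0.01$. Given $i$, guessing $\xi$ amounts to distinguishing $\mathcal N(\mu,1)$ from $\mathcal N(-\mu,1)$. Hence
$$\Pr[\xi\tilde A_{ii}>0]\le\tfrac12+\mathbb E\mu/\sqrt{2\pi}\le0.54.$$

Let $Y=\tilde A-\xi\alpha e_ie_i^\top$ and $\zeta=\langle Y,\Lambda Z\Lambda\rangle/\|Y\|_F$, with $\zeta=0$ if $Y=0$. Success implies $\|\Lambda Z\Lambda-Y\|_F\le\|\Lambda Z\Lambda\|_F$, and so $\zeta\ge\|Y\|_F/2$. If also $\xi\tilde A_{ii}\le0$, then $\zeta\ge\alpha/2$.

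The matrix $Y$ is determined by $i$, $\xi$ and $\Phi(Z)$. Conditioning on these shows that $\mathbb E\zeta^2\le\mathbb E\|\Lambda\Phi(Z)\Lambda\|_F^2+\lambda^4$. Given $i$, the two terms of $\Phi(Z)=P_{\Lambda U}Z+P^\perp_{\Lambda U}ZP_{\Lambda V}$ are independent and centered. Therefore
$$\mathbb E\|\Lambda\Phi(Z)\Lambda\|_F^2\le\|\Lambda\|_F^2\;\mathbb E\big[\|\Lambda P_{\Lambda U}\|_F^2+\|\Lambda P_{\Lambda V}\|_F^2\big]\le2n\cdot4m.$$
The last step uses $\|\Lambda P_{\Lambda U}\|_F^2\le m+\lambda^2\|P_{\Lambda U}e_i\|^2$ and (9). So $\mathbb E\zeta^2\le9mn$, and $\Pr[\zeta\ge\alpha/2]\le36mn/\alpha^2=0.08$. The success probability is at most $0.54+0.08<2/3$.

**Parts 3 and 4: Restricted Outputs.** Let $n\ge10^4m$ and $\tau=1/(10\sqrt m)$. Take $A=\xi\tau I+Z$, with a uniform sign $\xi$ and Gaussian $Z$.

We may assume that each query is a unit vector orthogonal to the earlier queries on its side. The new part of the answer to a right query $v$ then has law $\mathcal N(\xi\tau P_U^\perp v,P_U^\perp)$, and left queries are symmetric. Each query thus adds at most $2\tau^2$ to the KL divergence between the transcripts under the two signs. By Pinsker's inequality, no algorithm guesses $\xi$ with probability above $0.55$.

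Except with probability $0.05$, Chebyshev's inequality and Fact 1(c) give
$$\xi\operatorname{tr}A>\tau n/2\qquad\text{and}\qquad\|A\|_2\le4\sqrt n.$$
We show that on this event a successful output reveals $\xi$. The success probability is then at most $0.6$.

For part 3, take $\mathcal F=\{\pm\tau I\}$. Then $\mathrm{OPT}^2\le\|A\|_F^2-2\tau\xi\operatorname{tr}A+\tau^2n<\|A\|_F^2$. An output $\theta I$ with $\xi\theta\le0$ has error at least $\|A\|_F$, so it fails.

For part 4, take $\mathcal F=\{\pm\sqrt nI\}$ and $n\ge2\cdot10^4mr^2$. Since $\|A+\xi\sqrt nI\|_2\le5\sqrt n$, every $L$ of rank at most $r$ satisfies
$$\|A+\xi\sqrt nI-L\|_F^2\ge\|A-\xi\sqrt nI\|_F^2+4\sqrt n\,\xi\operatorname{tr}A-25rn>\mathrm{OPT}^2.$$
The last step uses $2\tau\sqrt n\ge25r$. So an output built on the member with the wrong sign fails. ∎

## 5 Open Problems

Our constants are far too large for practice. A simpler procedure with the guarantee of Theorem 3 would be the natural way to reduce them.

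We have not determined the best dependence on $\delta$ in Theorem 1, or the smallest rank that suffices for the correction at the optimal query cost. The exact non-adaptive complexity of achieving $\gamma=1$ is also open, and we have no reason to think that the exponent $1/4$ in Theorem 2 is tight.

## References

[AAC+26] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson. Query efficient structured matrix learning. COLT 2026, PMLR 336:158–194. arXiv:2507.19290.

[ACD+26] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. SIAM J. Matrix Anal. Appl., 2026. arXiv:2402.09379.

[Aud07] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS 2007.

[CHMP26] T. Chen, D. Halikias, C. Musco, D. Persson. Hutch#: Optimal non-adaptive Frobenius norm estimation. arXiv:2609.28472.

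[DRZ12] D. Dai, P. Rigollet, T. Zhang. Deviation optimal learning using greedy Q-aggregation. Ann. Statist., 2012.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[GO26] E. Gallmeier, S. Otto. Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513.

[HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[KRV22] V. Kanade, P. Rebeschini, T. Vaškevičius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

[LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.

[LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT 2015.

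[LW94] N. Littlestone, M. Warmuth. The weighted majority algorithm. Inform. and Comput., 1994.

[MMMW21] R. Meyer, C. Musco, C. Musco, D. Woodruff. Hutch++: Optimal stochastic trace estimation. SOSA 2021.

[MR26] C. Musco, I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. ESA 2026. arXiv:2606.12179.

[Note26] Note on $(1+\epsilon)$ finite family approximation, linked from [AAC+26]. github.com/PratyushAvi/Structured-Matrix-Learning, 2026.

[WLP23] G. Wang, M. Lou, A. Pananjady. Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.

[Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.
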